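# Universal open-loop control strategies for non-linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Langevin networks of $N\ge2$ nodes controlled by an additive force and one scalar gain, both fixed in advance. The controls may be large and the gain may change sign. The controller never measures the state and does not know which network it is driving. We identify four exceptional classes of networks. For any compact family outside these classes, one protocol approximately reproduces, for all members at once, any prescribed Lipschitz feedback law that depends continuously on the network and respects translations. For networks without periods, the exceptions are unavoidable.

We deduce that a single protocol steers every globally Lipschitz, non-exceptional network to its equilibrium, stable or not, provided that the equilibrium is unique and the force stays away from zero at infinity. It works from any initial state and at any noise level. A second protocol finds the global minimum of a potential under analogous conditions. These statements hold outside a set of times of arbitrarily small total length, and they do not bound the control effort.

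## I. Introduction.

Optimal protocols for small stochastic systems are known for harmonic traps [1], for fully adjustable potentials [2], and numerically for potentials with a few adjustable parameters [3]. Such protocols are open-loop: they are computed beforehand and use no measurements. They do require a model of the system.

Forte and Vural [4] asked how far a protocol can be made independent of the details of the problem. They moved the equilibrium of a non-linear network by iterating small additive displacements, and found a regime in which the protocol is "universal", meaning independent of the cost functional. Their method needs a known network, a stable branch of equilibria and weak noise. They closed by asking what additive and multiplicative control could achieve together.

Here we show that the combination removes all three requirements and gives protocols that are independent of the network itself. We consider

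$$dq=\big[\mu(t)F(q)+\lambda(t)\big]dt+\sigma\,dW,\qquad q\in\mathbb R^N,\quad N\ge2, \tag{1}$$

where $W$ is a standard Brownian motion and $\sigma\ge0$. A *network* is a locally Lipschitz map $F:\mathbb R^N\to\mathbb R^N$. A *protocol* is a deterministic, piecewise constant pair $\mu(t)\in\mathbb R$, $\lambda(t)\in\mathbb R^N$. Ref. [4] proposes a separate gain at each node. Our positive results apply to that scheme by taking all gains equal.

Let $\mathfrak g_F$ be the Lie algebra generated by the constant vector fields and the mollifications $\varphi*F$, $\varphi\in C_c^\infty$. We call $F$ *exceptional* if one of the following holds, with derivatives understood almost everywhere.

* **(E1)** All the Jacobians $DF(q)$ preserve one subspace $V$, with $0\ne V\ne\mathbb R^N$.
* **(E2)** $\operatorname{div}F+k\cdot F$ is constant for some $k\in\mathbb R^N$.
* **(E3)** All the Jacobians commute with one matrix $C$ satisfying $C^2=-1$.
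* **(E4)** $\mathfrak g_F$ is finite-dimensional.

In case (E4) the translates of $F$ span a finite-dimensional space, so $F$ is a finite sum of polynomials times complex exponentials. Linear networks are exceptional. We will see that the non-exceptional networks are open and dense for locally uniform convergence.

A *compact family* $\mathcal F$ is a set of networks that is compact for this convergence and has a common Lipschitz constant on each ball. It need not be finite-dimensional. A *feedback law* is a continuous map $G:\mathcal F\times\mathbb R^N\times[0,\tau]\to\mathbb R^N$, uniformly Lipschitz in $q$, such that

$$G(F,q,t)=G(F',q',t)\quad\text{whenever}\quad F(q+\cdot)=F'(q'+\cdot). \tag{2}$$

It describes a controller that both knows $F$ and observes $q$. Condition (2) cannot be avoided, since two such systems undergo the same displacement under every protocol.

**Theorem 1.** *Let $\mathcal F$ be a compact family of non-exceptional networks, let $G$ be a feedback law, and let $R,\varepsilon>0$. There are a protocol on $[0,\tau]$ and a finite union of intervals $B\subset[0,\tau)$, of total length less than $\varepsilon$, with the following property. For every $F\in\mathcal F$, $|q(0)|\le R$ and $\sigma\le R$, with probability at least $1-\varepsilon$ the solution of (1) exists on $[0,\tau]$ and*

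$$|q(t)-p(t)|\le\varepsilon\quad\text{for all }t\in[0,\tau]\setminus B,$$

*where $dp=G(F,p,t)\,dt+\sigma\,dW$ and $p(0)=q(0)$.*

*Conversely, if $F$ is exceptional and has no non-zero period, this conclusion fails for $\mathcal F=\{F\}$ and some smooth $G$, already at $\sigma=0$.*

Over an infinite time the family can be dispensed with. We say that a function $H$ *selects* the point $q^*$ if $\liminf_{|q|\to\infty}H>\min H$ and $q^*$ is the only minimizer with the largest first coordinate. The last requirement just breaks ties, and it is automatic for a unique minimizer.

**Theorem 2.** *For each $N\ge2$ and $\varepsilon>0$ there are a protocol on $[0,\infty)$ and a set $B$ of total length less than $\varepsilon$ with the following property. Let $F$ be any globally Lipschitz, non-exceptional network for which $|F|$ selects a point $q^*$. Then for every $q(0)$ and every $\sigma$, almost surely,*

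$$q(t)\to q^*\qquad\text{as }t\to\infty,\ t\notin B.$$

*A second protocol does the same for every globally Lipschitz, non-exceptional $F=-\nabla U$ whose potential $U$ selects $q^*$.*

If $F$ has an equilibrium, the first protocol therefore finds and holds one, whatever its stability. The second makes gradient descent reach the global minimum through a fixed schedule of gains and pushes.

Several lines of earlier work are related. Vibrational control stabilizes known linear systems without measurements [5,6]. Universal adaptive control and extremum seeking handle unknown systems, but use measurements [7,8]. For a known system, approximation of arbitrary flows or of finite sets of trajectories has been studied for neural differential equations [9–12]. Our result for a single network is close in spirit to these and rests on Cartan's classification.

The closest work on unknown systems is ensemble control. Li and Khaneja [13] combined Lie brackets with polynomial approximation for spins with a few dispersed parameters. Agrachev, Baryshnikov and Sarychev [14] treated continuous families under the hypothesis that their brackets span a dense set of fields. Our main step is to prove such density, for arbitrary dependence on the unknown network, from a finite test on each member separately. The tool is an identity from Razmyslov's theory of polynomial identities [15].

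The paper is organized as follows. In Sec. II we explain how small displacements are iterated. Sec. III treats the special case of a known network. Sec. IV treats the general case and constructs the universal controllers. Examples and limitations are discussed in Sec. V, and Sec. VI concludes.

## II. Iteration of small displacements.

We first set $\sigma=0$. Fix a compact family and put $X=\mathcal F\times\mathbb R^N$.

A *field* is a continuous map $Y:X\to\mathbb R^N$ that is Lipschitz in $q$ on each ball, uniformly in $F$. It is *smooth* if all its $q$-derivatives are continuous on $X$. Its flow $e^{tY}$ moves $q$ and leaves $F$ fixed. We write $\partial_i$ for the constant coordinate fields, $[Y,Z]=DZ\,Y-DY\,Z$ for the bracket, and $Ym=Y\cdot\nabla m$ for the derivative of a function.

The *endpoint map* of a protocol sends $(F,q(0))$ to the final state. A field $Y$ is *attainable* if, whenever $t>0$ and $e^{tY}$ is defined on a compact set $K\subset X$, this flow is a uniform limit on $K$ of endpoint maps. The following is the usual saturation argument of geometric control [16], carried out uniformly in $F$.

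**Lemma 1.**

*(a) Constant fields and the fields $\pm F(q+a)$, $a\in\mathbb R^N$, are attainable.*

*(b) Non-negative combinations of attainable fields are attainable. So is any field that is a locally uniform limit of attainable fields.*

*(c) If $\pm Y$ and $\pm Z$ are smooth and attainable, so are $\pm[Y,Z]$.*

*Proof.* (a) The choice $\mu=0$ produces any translation. To follow $\pm F(q+a)$, translate by $a$, run $\mu=\pm1$ with $\lambda=0$, and translate back.

(b), (c) A finite composition of flows of attainable fields, if defined on $K$, is a uniform limit of endpoint maps. Indeed, each factor is uniformly continuous on a compact neighborhood of the set on which it acts. We approximate the factors from the last to the first and concatenate the protocols.

Suppose that such compositions satisfy $\phi_h(q)=q+hG(q)+o(h)$, uniformly on compact sets, for a field $G$. Then $(\phi_{t/n})^n\to e^{tG}$ uniformly on $K$. This is the convergence of Euler's method, and it uses only the Lipschitz constant of $G$. Taking $\phi_h=e^{hY}e^{hZ}$ gives sums. Taking the group commutator of $e^{\sqrt hY}$ and $e^{\sqrt hZ}$, in either order, gives $\pm[Y,Z]$. Positive multiples are changes of time.

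Finally, if $Y_n\to G$ locally uniformly, Gronwall's inequality gives $e^{tY_n}\to e^{tG}$ uniformly on $K$. ∎

Let $\mathfrak g$ be the Lie algebra of smooth fields on $X$ generated by the constants and the fields $(F,q)\mapsto(\varphi*F)(q)$. Each of the latter is a limit of linear combinations of translates. By Lemma 1, **every element of $\mathfrak g$ is attainable**. The restriction of $\mathfrak g$ to one network $F$ is $\mathfrak g_F$.

## III. Special case: a known network.

### A. A finite test.

The $r$-jet of a field at a point is its Taylor polynomial of degree $r$. Since $\mathfrak g_F$ is invariant under translations, the same jets occur in it at all points.

We use the following classification theorem [17]. A Lie algebra $\mathfrak h\subset\mathfrak{gl}_N(\mathbb R)$ has *infinite type* if, in every degree $r\geq1$, some non-zero homogeneous polynomial field has all its Jacobians in $\mathfrak h$. If $\mathfrak h$ is irreducible and of infinite type, then either it commutes with a complex structure, or it is one of $\mathfrak{gl}_N$, $\mathfrak{sl}_N$, a symplectic algebra $\mathfrak{sp}_N$, or $\mathfrak{sp}_N\oplus\mathbb R1$.

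**Proposition 2.** *A network $F$ is non-exceptional if and only if every 2-jet occurs in $\mathfrak g_F$. In that case every 3-jet occurs as well.*

*Proof.* Let $L_r$ be the space of degree-$r$ Taylor terms at the origin of those elements of $\mathfrak g_F$ whose lower terms vanish. Then $L_0=\mathbb R^N$ and $[L_r,L_s]\subset L_{r+s-1}$. By translating and subtracting a constant, we see that $L_1$ contains $DY(q)$ for all $Y\in\mathfrak g_F$ and all $q$.

Under $\mathfrak{gl}_N$, the homogeneous fields of degree $r\ge2$ split into two non-isomorphic irreducible modules. These are the divergence-free fields $\mathcal D_r$ and the radial fields $\mathcal R_r=\{f(q)\,q\}$.

Assume that $F$ is non-exceptional.

*No $L_r$ vanishes.* If $L_r=0$, the $r$th derivatives of each $Y\in\mathfrak g_F$ are a fixed linear function of its $(r-1)$-jet, at the origin and hence everywhere. Along each ray this jet then solves a linear differential equation. So $Y$ is determined by its $(r-1)$-jet at the origin, which gives (E4).

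*$L_1=\mathfrak{gl}_N$.* By the previous step $L_1$ has infinite type. Since (E1) and (E3) fail, it is irreducible and commutes with no complex structure. The algebras $\mathfrak{sl}_N$ and $\mathfrak{sp}_N$ would give $\operatorname{div}F=0$.

If $L_1=\mathfrak{sp}_N\oplus\mathbb R1$ with $N\ge4$, the symplectic form satisfies $\mathcal L_Y\omega=c(q)\,\omega$ for each $Y\in\mathfrak g_F$. Then $dc\wedge\omega=0$, so $c$ and $\operatorname{div}Y$ are constant, which gives (E2). For $N=2$ this algebra is $\mathfrak{gl}_2$.

*$L_2$ is not contained in $\mathcal R_2$.* Otherwise, for $Z\in L_3$ all the $\partial_iZ$ are parallel to $q$. Euler's identity gives $Z=f(q)\,q$. The term $f(q)\,\partial_i$ in $\partial_iZ$ then forces $f=0$, so $L_3=0$, a contradiction.

*$L_2$ is not contained in $\mathcal D_2$.* Otherwise $\nabla\operatorname{div}Z(0)=\alpha(DZ(0))$ for a linear map $\alpha$ and all $Z\in\mathfrak g_F$. Take $Y,Z$ vanishing at the origin, with $DY(0)=1$ and $DZ(0)=A$. Their bracket has zero 1-jet. Differentiating

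$$\operatorname{div}[Y,Z]=Y\operatorname{div}Z-Z\operatorname{div}Y$$

at the origin gives $\alpha(A)=A^{T}\alpha(1)$. With $k=-\alpha(1)$, the gradient of $\operatorname{div}Z+k\cdot Z$ therefore vanishes at the origin for all $Z\in\mathfrak g_F$, and hence everywhere. This gives (E2).

Since $L_2$ is a $\mathfrak{gl}_N$-module, it contains all quadratic fields. Thus every 2-jet occurs.

Now assume that every 2-jet occurs. Each of (E1)–(E3) would be inherited by all of $\mathfrak g_F$ and would restrict its 2-jets, so these fail. Moreover,

$$[q_1^r\partial_2,\;q_1q_2\partial_2]=q_1^{r+1}\partial_2,\qquad [q_1^2\partial_1,\;q_1q_2\partial_2]=q_1^2q_2\partial_2 .$$

The first relation shows that no $L_r$ vanishes, so (E4) fails. It also shows that $L_3\supset\mathcal D_3$. The second shows that $L_3\ne\mathcal D_3$. Hence $L_3$ contains all cubic fields. ∎

The test is passed by finitely many brackets, whose jets depend continuously on $F$. Non-exceptional networks therefore form an open set.

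### B. The exceptions are obstructions.

We now prove the converse in Theorem 1. Let $F$ be exceptional. Suppose that endpoint maps $\phi_n$ converge uniformly on a ball to a diffeomorphism $\psi$ that equals the identity on a smaller ball. In cases (E1)–(E3) we may assume that $F$ is smooth, since mollification preserves each class and changes a given endpoint map arbitrarily little.

**(E1)** Each $\phi_n$ preserves the relation $q-q'\in V$, and so does $\psi$.

**(E2)** By Liouville's formula, $\phi_n$ multiplies the measure $e^{k\cdot q}dq$ by a constant. For a small ball $D$, a degree argument shows that $\phi_n(D)$ and $\psi(D)$ differ only in a shrinking neighborhood of $\psi(\partial D)$. So $\psi$ also multiplies the measure by a constant, which must be 1.

**(E3)** The maps $\phi_n$ are holomorphic for the complex structure $C$. Hence so is $\psi$, and $\psi$ is the identity on the whole ball.

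**(E4)** The elements of $\mathfrak g_F$ are analytic, and $F$ is one of them. Each $\phi_n$ therefore carries $\partial_i$ to some $Z_n\in\mathfrak g_F$, so that

$$\phi_n(q+te_i)=e^{tZ_n}\phi_n(q).$$

If $\|Z_n\|\to\infty$ along a subsequence, put $t=s/\|Z_n\|$. A non-zero limit of $Z_n/\|Z_n\|$ then vanishes on the image of $\psi$, which contradicts analyticity. So a subsequence of $Z_n$ converges to some $Z$, and $\partial_i\psi=Z\circ\psi$. On the smaller ball $Z=\partial_i$, hence everywhere. Again $\psi$ is the identity.

In each case there is a smooth, compactly supported $G$, vanishing on the smaller ball, whose time-$\tau$ flow violates the conclusion. If $F$ has no non-zero period, condition (2) is empty for $\mathcal F=\{F\}$, so $G$ is a feedback law. ∎

## IV. General case: an unknown network.

Proposition 2 produces any desired jet, but the combination of brackets that does so depends on $(F,q)$. A protocol must use one combination for all of them. We therefore need to multiply attainable fields by functions, using brackets alone. Write $\operatorname{ad}_Y=[Y,\cdot\,]$.

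**Lemma 3 (after Razmyslov [15]).** *There are a multilinear non-commutative polynomial $\Pi$ and a non-zero multilinear form $w$ on 2-jets, depending only on $N$, such that for all smooth vector fields on $\mathbb R^N$,*

$$\Pi(\operatorname{ad}_{Y_1},\dots,\operatorname{ad}_{Y_n})\,Z=w(Y_1,\dots,Y_n)\,Z. \tag{3}$$

*Here $w$ is evaluated on the 2-jets at the current point. Every monomial of $w$ contains a second derivative.*

A proof is given in the Appendix.

**Proposition 4.** *Let $\mathcal F$ be a compact family of non-exceptional networks. Every field satisfying (2) is a locally uniform limit of elements of $\mathfrak g$, and is therefore attainable.*

*Proof.* Let $\mathcal M$ be the set of smooth functions $m$ on $X$ with $m\mathfrak g\subset\mathfrak g$. It is an algebra containing the constants. By (3) it contains $w(Y_1,\dots,Y_n)$ for all $Y_1,\dots,Y_n\in\mathfrak g$. The identity $(Ym)Z=[Y,mZ]-m[Y,Z]$ shows that

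$$Ym\in\mathcal M\qquad\text{for all }Y\in\mathfrak g,\ m\in\mathcal M. \tag{4}$$

We claim that at each $x=(F,q)$ the gradients of the functions in $\mathcal M$ span $\mathbb R^N$. By Lemma 3, after relabeling, there are 2-jets $\eta_1,\dots,\eta_n$ with $w(\eta_1,\dots,\eta_n)\ne0$ and $\eta_1$ purely quadratic. Fix a direction $v\ne0$. Every homogeneous quadratic field is the $v$-derivative of a homogeneous cubic one. By Proposition 2 we can thus choose $Y_j\in\mathfrak g$ such that, at $x$:

* $Y_1$ has zero 2-jet, and $\partial_vY_1$ has 2-jet $\eta_1$;
* $Y_j$ has 2-jet $\eta_j$ for $j\ge2$.

For $m=w(Y_1,\dots,Y_n)$, the product rule gives $\partial_vm(x)=w(\eta_1,\dots,\eta_n)\ne0$. This proves the claim.

Next suppose that every $m\in\mathcal M$ takes the same value at $x=(F,q)$ and at $x'=(F',q')$. Applying (4) to constant fields gives $\nabla m(x)=\nabla m(x')$. Applying it to a general $Y\in\mathfrak g$ then gives

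$$\nabla m(x)\cdot\big(Y(x)-Y(x')\big)=0 .$$

By the claim, $Y(x)=Y(x')$. In particular $(\varphi*F)(q)=(\varphi*F')(q')$ for all $\varphi$, that is, $F(q+\cdot)=F'(q'+\cdot)$.

Thus the components $G_i$ of a field satisfying (2) agree at any two points that $\mathcal M$ fails to separate. By the Stone–Weierstrass theorem, on each compact set they are uniform limits of functions $m_i\in\mathcal M$. The fields $\sum_im_i\partial_i$ belong to $\mathfrak g$, and Lemma 1 completes the proof. ∎

*Proof of the direct part of Theorem 1.* There is a compact set $\mathcal Z$ of continuous paths that contains $\zeta=\sigma W$ with probability at least $1-\varepsilon$, for every $\sigma\le R$. All estimates below are uniform over $F\in\mathcal F$, $|q(0)|\le R$ and $\zeta\in\mathcal Z$.

Put $h=\tau/n$ and $t_j=jh$ for $0\le j<n$. Consider the path that jumps at time $t_j$ by the map $e^{hG(\cdot,\cdot,t_j)}$, and otherwise follows the increments of $\zeta$. This is an Euler scheme for $p$. By Gronwall's inequality it stays within $\varepsilon/3$ of $p$ when $n$ is large. Fix such an $n$. By Proposition 4 we can replace the $n$ jumps by endpoint maps, changing the path by less than $\varepsilon/3$.

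Speeding up a protocol and multiplying $(\mu,\lambda)$ by the same factor leaves its endpoint map unchanged. We run the $j$th protocol as a *burst* on $[t_j,t_j+\delta]$, and set $\mu=0$, $\lambda=0$ between bursts.

In rescaled time, the noise perturbs a burst by an additive path whose size is the oscillation of $\zeta$ over a time $\delta$. This tends to zero with $\delta$, uniformly on $\mathcal Z$. For small $\delta$, Gronwall's inequality shows that the solution exists and that the extra error outside the bursts is less than $\varepsilon/3$. We also require $\delta<h$ and $n\delta<\varepsilon$, and let $B$ be the union of the bursts. ∎

### A. Design of universal controllers.

We now prove Theorem 2.

*The families.* Let $\mathcal K_n$ be the compact family of networks with Lipschitz constant at most $n$ and $|F(0)|\le n$. Fix a metric for locally uniform convergence. Let $\mathcal F_n$ consist of the members of $\mathcal K_n$ at distance at least $1/n$ from every exceptional network. This is again a compact family. By openness, each globally Lipschitz, non-exceptional network lies in $\mathcal F_n$ for all large $n$.

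*The feedback.* For the first protocol put $h(x)=|F(q+x)|$. For the second put

$$h(x)=-\int_0^1x\cdot F(q+sx)\,ds .$$

This is defined for every network, and equals $U(q+x)-U(q)$ when $F=-\nabla U$. In both cases set

$$G_R(F,q)=\frac{\int_{|x|\le R}x\,e^{-R^3h(x)+Rx_1}\,dx}{\int_{|x|\le R}e^{-R^3h(x)+Rx_1}\,dx}.$$

On each $\mathcal F_n\times\mathbb R^N$ this is a bounded field satisfying (2).

Fix a network as in the theorem. Let $H$ be $|F|$ or $U$, shifted so that $H(q^*)=0$. We claim that

$$\gamma_R:=\sup_{|q-q^*|\le R/2}\big|G_R(F,q)-(q^*-q)\big|\longrightarrow0\qquad(R\to\infty). \tag{5}$$

Indeed, $q+G_R$ is the mean of $y$ over the ball $|y-q|\le R$ with weight $\exp[-R^3H(y)+R(y_1-q_1^*)]$. The ball $|y-q^*|\le R^{-3}$ has weight at least a constant times $R^{-3N}$.

Fix $\rho>0$. Since $H$ selects $q^*$, compactness gives $c>0$ such that every $y$ with $|y-q^*|\ge\rho$ has either $H(y)\ge c$ or $y_1-q_1^*\le-c$. The weight at such a point is at most $\max(e^{-cR^3+2R^2},e^{-cR})$. These points contribute $o(1)$ to the mean, which proves (5).

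It follows that, for large $R$, the flow $e^{RG_R}$ maps the ball $|q-q^*|\le R/2$ to within $Re^{-R}+\gamma_R$ of $q^*$.

*The protocol.* Put $t_n=\sqrt n$, and switch the controls off before $t_1$. Suppose that the protocol has been defined up to $t_n$.

1. By Gronwall's inequality, choose $R_n\ge n$ so that $|q(t_n)|\le R_n/4$ whenever $F\in\mathcal K_n$, $|q(0)|\le n$ and $\sup_{t\le t_n}|\sigma W|\le n$.
2. By Proposition 4, choose a protocol whose endpoint map is within $1/n$ of $e^{R_nG_{R_n}}$ on $\mathcal F_n\times\{|q|\le R_n\}$.
3. Run it as a burst on $[t_n,t_n+\delta_n]$, with $\delta_n<\min(2^{-n},\,2^{-n}\varepsilon,\,t_{n+1}-t_n)$. Take $\delta_n$ so small that noise of oscillation at most $\delta_n^{1/4}$ changes these endpoints by at most $1/n$.
4. Switch the controls off until $t_{n+1}$.

None of these choices involves the actual network, initial state or noise level. Let $B$ be the union of the bursts.

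Now fix $F$, $q(0)$ and $\sigma$. For large $n$ we have $F\in\mathcal F_n$, $|q(0)|\le n$ and $|q^*|\le R_n/4$. By Gaussian tail bounds and the Borel–Cantelli lemma, almost surely the noise conditions in steps 1 and 3 hold for all large $n$, and the oscillation of $\sigma W$ on $[t_n,t_{n+1}]$ tends to zero. Therefore

$$|q(t_n+\delta_n)-q^*|\le R_ne^{-R_n}+\gamma_{R_n}+2/n\longrightarrow0,$$

and $q$ moves by $o(1)$ before the next burst. ∎

## V. Examples and limits of application.

### A. Non-linear nodes with linear couplings.

Let

$$F_i=f_i(q_i)+\sum_{j\ne i}J_{ij}q_j,$$

where each $f_i$ is Lipschitz and not affine, and the graph of $J$ is strongly connected. Every such network is non-exceptional.

To see this, differentiate a mollification twice in $q_j$. This gives a field $g(q_j)\partial_j\in\mathfrak g_F$ with $g$ bounded and non-constant. Hence $L_1$ contains each diagonal matrix unit $E_{jj}$, which excludes (E3). It also forces any invariant subspace to be a coordinate subspace, so strong connectivity excludes (E1). The equation $g'+k_jg=\text{const}$ has no bounded non-constant solution, which excludes (E2).

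Under (E4), $g$ would be a trigonometric polynomial, with top frequency $\omega>0$. Choose $i\neq j$ with $J_{ij}\ne0$. The $i$th component of $\operatorname{ad}_{g\partial_j}^nF$ is $(g\partial_j)^nF_i$, whose top frequency is $n\omega$. These fields are linearly independent, a contradiction.

### B. The Lotka–Volterra model.

The main example of Ref. [4] is $F_i=q_i\big(r_i+\sum_jJ_{ij}q_j\big)$. It is non-exceptional for every $r$ and every $J$ outside a proper algebraic set.

Here $\mathfrak g_F$ contains $F$ and its derivatives. The linear part of $\partial_jF$ is $A_j=E_{jj}J+\operatorname{diag}(Je_j)$. If $J$ has diagonal entries 1 and off-diagonal entries $s$, then

$$A_j=2E_{jj}+O(s),\qquad[A_i,A_j]=2s(E_{ij}-E_{ji})+O(s^2),$$

$$[A_i,[A_i,A_j]]=4s(E_{ij}+E_{ji})+O(s^2).$$

These matrices span $\mathfrak{gl}_N$ for small $s\ne0$, and hence for generic $J$. Then $\mathfrak g_F$ contains all affine fields, and so it contains the quadratic part of $F$. Generically that part is neither radial nor divergence-free, so Proposition 2 applies.

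If all $J_{ij}\neq0$, no non-trivial translate of $F$ has Lotka–Volterra form, and condition (2) is empty. So when $(r,J)$ is drawn from any density, one protocol brings all but an arbitrarily small fraction of these networks close to a prescribed state, from a given bounded set of initial states and with high probability. We regard the model as an equation on $\mathbb R^N$, since the bursts may leave the positive orthant.

The computation above is local. Pasting a shifted and rescaled Lotka–Volterra field into a small ball therefore makes any network non-exceptional. This proves the density asserted in Sec. I.

### C. Periodic forces: additive control alone.

For networks of phases no gain is needed, which returns us to the control scheme of Ref. [4].

**Corollary 5.** *Let $\mathcal F$ be a compact family of non-exceptional networks, all periodic under one full-rank lattice and all of zero mean. At $\sigma=0$, every field satisfying (2) is attainable by protocols with $\mu\equiv1$.*

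*Proof.* Parts (b) and (c) of Lemma 1 use only concatenation, so it suffices to recover part (a). Translation by $a$ is the limit of $\lambda=a/\delta$ applied for a time $\delta\to0$. Hence the fields $F(q+a)$ are attainable. If $\varphi$ is a mollifier on the torus and $c\ge\max\varphi$, the zero mean gives

$$-\varphi*F=(c-\varphi)*F .$$

The right side is a limit of non-negative combinations of translates. Letting $\varphi$ concentrate at a point gives $-F(q+a)$. ∎

An example is $F_i=b_i\sin q_i+\sum_jJ_{ij}\sin(q_j-q_i)$, with all $b_i\ne0$ and a strongly connected graph. Fourier projection puts $\sin q_j\,\partial_j$ in $\mathfrak g_F$, and the argument of Sec. V A applies. The protocols of Corollary 5 cannot be sped up, so the conclusion extends only to sufficiently weak noise.

### D. Limits.

The gain in Theorem 2 must be allowed to change sign. Take $f_i(s)=s+\tfrac12\sin s$ and small $J$ in Sec. V A. If $\mu\ge0$, the distance between two solutions driven by the same noise never decreases. The additive force is also needed, since without it a noiseless system cannot leave a zero of $F$.

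Theorem 1 compares paths, so it reproduces the mean of any bounded, uniformly continuous running cost of the state, up to a small error. It says nothing about costs that charge for $\mu$ and $\lambda$, such as the work. The proofs give no useful bound on the size or switching rate of the controls, and the state may make large excursions during the bursts.

## VI. Conclusions.

With an additive force and one signed, unbounded gain, a network without periods obeys a dichotomy. Either it is exceptional, and open-loop control preserves a geometric structure, or open-loop control reproduces every Lipschitz feedback law outside short bursts. In the second case the protocol does not have to be tuned to the network. One protocol serves a whole compact family, and for finding equilibria or global minima one protocol serves all networks satisfying the hypotheses of Theorem 2.

Two questions remain open: how the least control effort grows with the accuracy and the size of the family, and which non-periodic networks can be controlled in this way with non-negative gains.

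## Appendix: Derivation of Eq. (3).

We follow Razmyslov's method of alternating polynomials [15]. The constant, linear and radial quadratic fields form a Lie algebra $\mathfrak s\cong\mathfrak{sl}_{N+1}(\mathbb R)$ of dimension $\nu=N^2+2N$. Let $\kappa$ be its Killing form. To evaluate a polynomial *on $\mathfrak s$* means to substitute operators $\operatorname{ad}_x:\mathfrak s\to\mathfrak s$ for its variables.

**Step 1: one alternating group of variables.** Let $e_1,\dots,e_\nu$ be a basis of $\mathfrak s$. For rank-one operators $y_i=a_ib_i^T$,

$$\sum_\pi\operatorname{sgn}\pi\;y_0\operatorname{ad}_{e_{\pi1}}y_1\cdots\operatorname{ad}_{e_{\pi\nu}}y_\nu=\det\big(b_{i-1}^T\operatorname{ad}_{e_j}a_i\big)_{i,j}\;a_0b_\nu^T .$$

The $\operatorname{ad}_{e_j}$ are linearly independent, so this can be made non-zero. By Burnside's theorem each $y_i$ is a linear combination of products of the $\operatorname{ad}_{e_j}$. Expanding, we obtain a multilinear polynomial $f(x_1,\dots,x_\nu;z_1,\dots,z_r)$ that alternates in the $x$'s and is non-zero on $\mathfrak s$.

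**Step 2: contraction of the other variables.** Let $\tilde f$ be $f$ with all words reversed, and let $(e^a)$ be the $\kappa$-dual basis. For bases $x,x'$ of $\mathfrak s$, put

$$\Omega=\sum_{a_1,\dots,a_r}f(x;e_{a_1},\dots,e_{a_r})\,\tilde f(x';e^{a_1},\dots,e^{a_r}).$$

This does not depend on the basis $(e_a)$, and changing $x$ or $x'$ multiplies it by a non-zero determinant. We may therefore complexify and take all three bases equal to an orthonormal basis of the compact real form. The adjoint matrices are then real and antisymmetric. So $\Omega=\pm\sum_aM_aM_a^T$ with real matrices $M_a$ that are not all zero, and $\Omega\ne0$.

**Step 3: all variables in alternating groups.** If a multilinear polynomial $h$ alternates in $x_1,\dots,x_\nu$, then on $\mathfrak s$

$$\sum_ih(x_1,\dots,[u,[v,x_i]],\dots,x_\nu)=\kappa(u,v)\,h. \tag{6}$$

The left side is again a multilinear polynomial alternating in the $x$'s.

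Start from $f(x;z)\tilde f(x';z')$. For each $l\le r$, introduce new variables $u_1,\dots,u_\nu$ and $v_1,\dots,v_\nu$. Set $z_l=u_1$ and $z'_l=v_1$, insert the factor $\prod_{i\ge2}\kappa(u_i,v_i)$ by means of (6), and alternate separately over the $u$'s and the $v$'s.

The result is a multilinear polynomial $P$ whose $n=(2r+2)\nu$ variables fall into alternating groups of size $\nu$. At $u_i=e_i$ and $v_i=e^i$ it equals $((\nu-1)!)^r\,\Omega$. So $P$ is non-zero on $\mathfrak s$.

**Step 4: counting derivatives.** For arbitrary smooth fields, each component of $P(\operatorname{ad}_{Y_1},\dots,\operatorname{ad}_{Y_n})Z$ is a linear combination, with constant coefficients, of monomials

$$\partial^{\alpha_1}Y_1^{i_1}\cdots\partial^{\alpha_n}Y_n^{i_n}\,\partial^\beta Z^j,\qquad|\alpha_1|+\dots+|\alpha_n|+|\beta|=n .$$

By alternation, the labels $(i,\alpha)$ within one group must be distinct. There are $N$ labels of order zero and $N^2$ of order one, so at least $N$ labels in each group have order two or more. Each group therefore carries at least $N^2+2N=\nu$ derivatives.

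The groups thus use up all $n$ derivatives. It follows that $\beta=0$, that no derivative of order above two occurs, and that each group contains $N$ second derivatives. Hence

$$P(\operatorname{ad}_{Y_1},\dots,\operatorname{ad}_{Y_n})Z=T(Y_1,\dots,Y_n)\,Z,$$

where the $N\times N$ matrix $T$ is multilinear in the 2-jets. By Step 3, $T\not\equiv0$.

**Step 5: from matrices to scalars.** Brackets commute with linear changes of coordinates, so the span of the values of $T$ is invariant under conjugation. If it consists of scalars, we take $\Pi=P$.

Otherwise it contains $\mathfrak{sl}_N$, and products of values of $T$ span all matrices. There is a multilinear polynomial whose values on $N\times N$ matrices are all scalar and not all zero [18]. Substitute for each of its variables a product of copies of $P$, all in disjoint variables. By multilinearity, some such substitution $\Pi$ is non-zero. It acts by a scalar $w$, and every monomial of $w$ contains second derivatives. ∎

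## References

[1] T. Schmiedl and U. Seifert, Phys. Rev. Lett. **98**, 108301 (2007).

[2] E. Aurell, C. Mejía-Monasterio and P. Muratore-Ginanneschi, Phys. Rev. Lett. **106**, 250601 (2011).

[3] A. Zhong and M. R. DeWeese, Phys. Rev. E **106**, 044135 (2022).

[4] G. Forte and D. C. Vural, *Iterative control strategies for non-linear systems*, arXiv:1612.03953.

[5] S. M. Meerkov, IEEE Trans. Autom. Control **25**, 755 (1980).

[6] Y. Qin, F. Pasqualetti, D. S. Bassett and M. van Gerven, *Vibrational control of complex networks*, arXiv:2408.08263.

[7] B. Mårtensson, Systems Control Lett. **6**, 87 (1985).

[8] H.-B. Dürr, M. S. Stanković, C. Ebenbauer and K. H. Johansson, Automatica **49**, 1538 (2013).

[9] C. Cuchiero, M. Larsson and J. Teichmann, SIAM J. Math. Data Sci. **2**, 901 (2020).

[10] A. Agrachev and A. Sarychev, J. Dyn. Control Syst. **28**, 989 (2022).

[11] J. Cheng, Q. Li, T. Lin and Z. Shen, *Interpolation, approximation and controllability of deep neural networks*, arXiv:2309.06015.

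[12] M. Gugat, *Exact ensemble controllability for neural differential equations via neural interpolation*, arXiv:2607.21112.

[13] J.-S. Li and N. Khaneja, Phys. Rev. A **73**, 030302 (2006).

[14] A. Agrachev, Y. Baryshnikov and A. Sarychev, ESAIM Control Optim. Calc. Var. **22**, 921 (2016).

[15] Yu. P. Razmyslov, *Identities of Algebras and Their Representations*, Transl. Math. Monogr. 138 (AMS, 1994).

[16] V. Jurdjevic, *Geometric Control Theory* (Cambridge University Press, 1997).

[17] The classification is due to É. Cartan, and in the real case to Y. Matsushima. See I. M. Singer and S. Sternberg, J. Analyse Math. **15**, 1 (1965), and S. Kobayashi and T. Nagano, *On filtered Lie algebras and geometric structures* III and IV, J. Math. Mech. **14** (1965) and **15** (1966).

[18] E. Formanek, J. Algebra **23**, 129 (1972).
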